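# The Price of an Unknown Trade-off in Lexicographic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with $m$ ranked objectives, where regret on every objective is measured against the lexicographically optimal action. The difficulty of an instance is governed by a trade-off parameter $\lambda$, which bounds how much a lower objective can gain per unit lost on a higher one. Existing $\sqrt T$ guarantees take $\lambda$ as an input. Without it, the best known result covers two objectives and has rate $T^{2/3}$ at best. We determine the price of not knowing $\lambda$ for every $m$. With $K$ arms, our algorithms have regret $\tilde O(\lambda^{e_i}\sqrt{KT})$ on all objectives $i$ simultaneously, where $e_i=2\lfloor (i-1)/2\rfloor+\lceil (m-i)/2\rceil$. No algorithm with regret $\tilde O(\sqrt{KT})$ at $\lambda=1$ can lower any of these exponents. In particular, the top objective must pay $\lambda^{\lfloor m/2\rfloor}$, although it pays nothing when $\lambda$ is known. We also give guarantees for linear rewards with adversarial contexts and for Lipschitz rewards.

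## 1 Introduction

Many sequential decisions serve several objectives in a strict order of priority. A treatment should first be safe and then effective. A platform may have to serve senior participants before junior ones. Lexicographic bandits (Tekin & Turğay, 2018; Hüyük & Tekin, 2021) model such problems: each action returns a noisy reward vector, and the benchmark is the action whose mean is lexicographically largest.

However, this benchmark is discontinuous. An undetectable change in the first objective can replace the optimal action and move every other benchmark by a constant. Xue et al. (2024) quantified the effect by a trade-off parameter $\lambda$. Given $\lambda\ge1$, regret $\tilde O(\lambda^{i-1}\sqrt{KT})$ is achievable on objective $i$ (Xue et al., 2026a).

A learner rarely knows $\lambda$. For two treatments of almost equal safety, it is a difference in efficacy divided by a difference in safety that may be too small to measure. A guess that is too low can eliminate the optimal action, and a guess that is too high inflates the regret on easy instances. This line of work leaves open whether $\sqrt T$ regret, polynomial in $\lambda$, is possible without knowing $\lambda$, and what the best polynomial is.

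A similar difficulty arises in the work of Lin et al. (2026) on contextual matching markets. There, a slight change in one player's utility can cause large regret for another. When all arms rank the players identically, as in their lower bound, the stable matching is a lexicographic optimum. Their algorithm keeps a candidate for the unknown hardness parameter. It explores while a confidence width exceeds a threshold set by that candidate, and it balances exploration regret against exploitation regret. We use such a balance to tune the precision, and our first algorithm can be read as a similar threshold rule, with a separate candidate for every action.

### 1.1 Main Contributions

Throughout, $h=\lfloor m/2\rfloor$ and $g=\lfloor (m-1)/2\rfloor$. The exponents in the abstract can be written as

$$
e_i=\Big\lfloor \frac{i-1}{2}\Big\rfloor+\begin{cases}h,& i\text{ odd},\\ g,& i\text{ even}.\end{cases}
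$$

**Adaptive algorithms.** Without knowing $\lambda$, we obtain regret $\tilde O(\lambda^{e_i}\sqrt{KT})$ with $K$ arms, and $\tilde O(\lambda^{e_i}d\sqrt T)$ with $d$-dimensional linear rewards and adversarial contexts. The trade-off needs to be bounded only in most rounds.

**Matching lower bounds.** Among algorithms with regret $\tilde O(\sqrt{KT})$ at $\lambda=1$, each $e_i$ is the smallest possible exponent. One vector of exponents is therefore best for all objectives at once.

| $m$ | Earlier exponents, $\lambda$ known | Optimal exponents, $\lambda$ unknown |
|---|---|---|
| 2 | $(0,1)$ | $(1,0)$ |
| 3 | $(0,1,2)$ | $(1,1,2)$ |
| 4 | $(0,1,2,3)$ | $(2,1,3,2)$ |
| 5 | $(0,1,2,3,4)$ | $(2,2,3,3,4)$ |

The largest exponent remains $m-1$, but the cost moves toward the most important objectives.

### 1.2 Related Work

**Lexicographic bandits.** Hüyük & Tekin (2021) give a prior-free $\tilde O(T^{2/3})$ bound for priority-based regret, which charges an action only on the first objective where it is suboptimal. They note that this bound does not extend to the regret studied here. Guarantees under a trade-off condition are known for Lipschitz rewards (Xue et al., 2024; 2025a), linear rewards (Xue et al., 2025b), finitely many arms (Xue et al., 2026a) and low-rank models (Xue et al., 2026b).

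The closest result is in Xue et al. (2025a). For $m=2$, they dispense with $\lambda$ at the rate $T^{(3z+4)/(3z+6)}$ in zooming dimension $z$, which is $T^{2/3}$ at $z=0$. For serial dictatorships, Xu et al. (2026) describe regret trade-offs among players at a fixed instance, whereas we compare instances.

**Adaptation in bandits.** Preferring the simplest hypothesis consistent with the data goes back to Lepski (1991). Our second algorithm draws on inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), on trading regret against information (Russo & Van Roy, 2018), and on paying for exploration with a negative regret term (Agarwal et al., 2017). We tune the precision as in Auer et al. (2002). Our lower bound has the product form of Lattimore (2015) and Marinov & Zimmert (2021).

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and assume $m\ge2$. The notation $\tilde O$ hides logarithms and factors depending only on $m$.

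### 2.1 Reward Structure

In round $t\in[T]$, the learner sees a finite action set $\mathcal A_t$, which may depend on the past. Action $a$ has an unknown mean $\mu_t(a)\in[0,1]^m$. The learner plays $a_t$ and observes $\mu_t(a_t)$ plus noise. Each noise coordinate is conditionally centered and 1-subgaussian.

Our algorithms use the reward model only through confidence intervals.

**Assumption 1.** Before playing, the learner has estimates $\hat\mu_t(a)$ and widths $w_t(a)\in[0,1]$. With probability at least $1-1/T$, every round is *valid*, meaning that $|\hat\mu^i_t(a)-\mu^i_t(a)|\le w_t(a)$ for all $a$ and $i$.

Let $S=1+\sum_{t\le T}w_t(a_t)^2$ and $\Gamma=\mathbb E[S]$. Standard intervals (Appendix E) give $\Gamma=\tilde O(K)$ for $K$ fixed arms and $\Gamma=\tilde O(d^2)$ for linear rewards, under every policy.

### 2.2 The Trade-off Parameter

Let $a_t^*$ have the lexicographically largest mean in $\mathcal A_t$, and let $\Delta^i_t(a)=\mu^i_t(a^*_t)-\mu^i_t(a)$.

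**Definition 1** (Xue et al., 2024; 2026a). The *trade-off* $\lambda_t$ is the smallest $\lambda\ge1$ such that

$$
-\Delta^i_t(a)\le\lambda\max_{j<i}\Delta^j_t(a)\qquad\text{for all }a\in\mathcal A_t,\ i\ge2. \tag{1}
$$

It is finite, because the first nonzero entry of each gap vector is positive. For a fixed set of arms we simply write $\lambda$.

With continuous contexts, $\lambda_t$ may have no useful uniform bound. Following the probabilistic gap of Lin et al. (2026), we allow exceptional rounds and put

$$M(\Lambda)=\sum_{t\le T}\mathbb P(\lambda_t>\Lambda).$$

### 2.3 Regret Definition

The regret on objective $i$ is

$$R^i(T)=\mathbb E\sum_{t=1}^T\Delta^i_t(a_t).$$

This is the expectation of the priority-free regret of Hüyük & Tekin (2021), called general regret by Xue et al. (2024). For $i\ge2$, individual terms can be negative.

## 3 Lexicographic Bandits with an Odd Number of Objectives

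### 3.1 Candidate-Balancing Algorithm

Both of our algorithms begin a round with the same computation. We drop the index $t$. Define the precision and the normalized widths by

$$
\varepsilon=\sqrt{\frac{1+\sum_{s<t}w_s(a_s)^2}{T}},\qquad u_a=\max\{1,w(a)/\varepsilon\}.
$$

For two actions, define

$$
U^i(a,b)=\frac{\hat\mu^i(a)-\hat\mu^i(b)}{\varepsilon}+u_a+u_b,\qquad Z^i(a,b)=\max\{0,-U^i(b,a)\},
$$

$$
\eta(a,b)=2(u_a+u_b)=U^i(a,b)+U^i(b,a). \tag{2}
$$

In a valid round, $\mu^i(a)-\mu^i(b)\le\varepsilon U^i(a,b)$. If $Z^i(a,b)>0$, then also $\mu^i(a)-\mu^i(b)\ge\varepsilon Z^i(a,b)$. Thus $U$ is an optimistic lead of $a$ over $b$, and $Z$ is a certified lead.

**Definition 2** (Candidate trade-off). Let $\hat\lambda_a$ be the smallest $\lambda\ge1$ such that, for all $b$,

$$
U^1(a,b)\ge0\qquad\text{and}\qquad -U^i(a,b)\le\lambda\max_{j<i}U^j(a,b)\quad(i\ge2). \tag{3}
$$

Action $a$ is *viable* if such a $\lambda$ exists.

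The candidate $\hat\lambda_a$ is a lower bound on the trade-off under the hypothesis that $a$ is optimal. All candidates can be computed with $O(m|\mathcal A_t|^2)$ operations. If no action is viable, our algorithms play arbitrarily.

> **Algorithm 1: Candidate Balancing.** In each round:
> 1. Compute $\varepsilon$, and $u_a$ and $\hat\lambda_a$ for all $a$.
> 2. Play a viable action that maximizes $u_a/\hat\lambda_a^{\,h}$.

To interpret the rule, let $L$ be the smallest candidate. The algorithm explores if some width $w(a)$ exceeds its threshold $\varepsilon(\hat\lambda_a/L)^h$. Otherwise, an action with the smallest candidate maximizes the index. An action that can be optimal only on a hard instance is therefore measured less precisely.

### 3.2 Theoretical Analysis

**Theorem 1.** Let $f_i=\lfloor(i-1)/2\rfloor+h$. Under Assumption 1, for every $m\ge 2$, $i\in[m]$ and $\Lambda\ge1$, Algorithm 1 satisfies

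$$R^i(T)\le12m\,\Lambda^{f_i}\sqrt{\Gamma T}+M(\Lambda)+1.$$

If $m$ is odd, then $f_i=e_i$ for all $i$.

*Proof sketch.* Two viable actions are nearly tied on the first objective. Their difference can grow along the objectives only by changing sign. A growth in one direction is limited by one action's candidate, and a growth in the other direction by the other's. Each candidate therefore enters with exponent at most $h$, which the index offsets. The regret of a round is then bounded in terms of the squared width of the action played. Appendix A gives the proof.

**Remark 1.** The algorithm does not use $\Lambda$, so the bound holds for the best choice. For i.i.d. linear contexts from any fixed distribution, $\Lambda=\log T$ gives $M(\Lambda)=o(T)$. All objectives then have sublinear regret, even if $\lambda_t$ is unbounded.

## 4 Lexicographic Bandits with an Even Number of Objectives

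For even $m$ we have $h=g+1$, and Algorithm 1 loses a factor $\lambda$ on the even objectives. We remove it by using negative regret. Lin et al. (2026) must rule out, in their lower bound, that a player's losses are repaid in other rounds. Our next algorithm arranges such repayment.

### 4.1 Anchor-and-Probe Algorithm

The algorithm mixes two actions. The *anchor* is optimistic on the last objective, subject to a penalty for its candidate. The *probe* is the action that yields the most information at its affordable sampling rate.

> **Algorithm 2: Anchor and Probe.** In each round, with $x$ ranging over viable actions:
> 1. Compute $\varepsilon$, $u_x$, $\hat\lambda_x$ and $L=\min_x\hat\lambda_x$.
> 2. Choose the anchor $c$ to maximize $\hat\mu^m(x)/\varepsilon+u_x-\hat\lambda_x^{2g}$. Put $\kappa=\hat\lambda_c$ and $\eta_x=\eta(c,x)$.
> 3. Say that $x$ *leads* if $Z^j(x,c)>0$ for every even $j<m$. Put $\Theta_x=\kappa^g$ if $x$ leads, and $\Theta_x=\kappa^g/L$ otherwise.
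> 4. Put
> $$X_x=\frac{\hat\lambda_x^{g}\,\eta_x}{\Theta_x},\qquad Y_x=\frac{\max\{0,U^m(c,x)\}}{\kappa^{2g}},\qquad\omega_x=X_x+Y_x.$$
> 5. Choose the probe $b$ to maximize $\eta_x^2/\omega_x$.
> 6. Play $b$ with probability $q=1/(2\omega_b)$, and $c$ otherwise.

For $m=2$, every action leads. Lemma 4 shows that $\omega_x\ge1$, so $q\le1/2$.

### 4.2 Theoretical Analysis

**Theorem 2.** Let $m$ be even. Under Assumption 1, for every $i\in[m]$ and $\Lambda\ge1$, Algorithm 2 satisfies

$$R^i(T)\le1536\,m^4\Lambda^{e_i}\sqrt{\Gamma T}+M(\Lambda)+1.$$

*Proof sketch.* The anchor's penalty leaves a term $-\kappa^{2g}$ on objective $m$, which pays for the probe. Odd objectives are handled much as in Theorem 1. For the other even objectives, we ask what limits the sampling rate of the optimal action. If it is $X$, the information gained covers the regret. If it is $Y$, the anchor is far ahead of the optimal action on objective $m$. This forces the anchor to be ahead on every even objective, and that surplus covers the remainder. Appendix B gives the proof.

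Taking $\Lambda=\lambda$ in Theorems 1 and 2 gives the upper bounds of Section 1.1.

## 5 Matching Regret Lower Bounds

**Theorem 3.** Let $m,K\ge2$, $i\in[m]$ and $\lambda\ge1$. Put $Q=\lambda^h$ if $i$ is odd and $Q=\lambda^g$ if $i$ is even. Suppose that

$$\frac{Q^2(K-1)}{8}\le B\le\frac{Q\sqrt{(K-1)T}}{12}. \tag{4}$$

Consider $K$-armed instances with standard Gaussian noise. If a policy has $\max_jR^j(T)\le B$ on every instance with trade-off $1$, then on some instance with trade-off at most $\lambda$,

$$R^i(T)\ge\frac{\lambda^{e_i}(K-1)T}{64B}.$$

The proof, in Appendix C, uses gaps that alternate in sign. Read in one direction they have trade-off $1$, and in the other direction they have trade-off $\lambda$. A small change in one mean selects the direction. The theorem has two consequences.

**Every exponent is optimal.** Fix $K$ and $m$. Let $B=G\sqrt{KT}$ with $1\le G\le\mathrm{polylog}(T)$, and let $\lambda=T^\gamma$ with $0<\gamma<1/(4h)$. Unless $m=i=2$, condition (4) holds for large $T$, and

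$$R^i(T)\ge\lambda^{e_i}\sqrt{KT}/(128G).$$

If $m=i=2$, then $e_i=0$. Making the first objective constant gives the classical $\Omega(\sqrt{KT})$ bound (Lattimore & Szepesvári, 2020, Theorem 15.2).

**The top objective cannot be protected.** For $(K-1)/8\le B\le T/18$, take $i=1$ and choose $\lambda$ so that $Q^2=8B/(K-1)$. Then $R^1(T)\ge T\sqrt{(K-1)/B}/23$. So a policy with $R^1(T)=\tilde O(\sqrt{KT})$ on all instances has regret $\tilde\Omega(T)$ on some objective, on an instance with trade-off $1$.

## 6 Extensions to Lipschitz Bandits and Matching Markets

**Lipschitz rewards.** Let the action set be $[0,1]^d$, let each $\mu^i$ be 1-Lipschitz in the maximum norm, and suppose that (1) holds with a finite $\lambda\ge1$. Assume that for all $\rho\in(0,1]$, the set $\{x:\Delta^1(x)\le\rho\}$ can be covered by $c_0\rho^{-z}$ axis-parallel cubes of side $\rho$, where $c_0\ge1$ and $0\le z\le d$.

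**Theorem 4.** With the intervals of Appendix D, and without knowing $\lambda$, $z$ or $c_0$, Algorithm 1 satisfies, for every $m\ge2$ and $i\in[m]$,

$$R^i(T)=\tilde O\Big(\lambda^{f_i+h(d-z)/(z+2)}\;T^{(z+1)/(z+2)}\Big).$$

The hidden constant also depends on $d$ and $c_0$.

This is the power of $T$ in the single-objective problem (Kleinberg et al., 2008). It uses the zooming dimension of the first objective for every $i$, whereas Xue et al. (2025a) use one dimension per objective.

**Markets with a common priority.** Consider the linear market of Lin et al. (2026) with $N$ players, strict preferences, utilities in $[0,1]$, and all arms ranking the players in the order $1,\dots,N$. Take the matchings that assign every player as actions, and the players' utilities as objectives. The lexicographic optimum is the unique stable matching.

Give each matching the largest width among its pairs, so that $\Gamma=\tilde O(Nd^2)$. For adversarial contexts with $\lambda_t\le\lambda$, Theorems 1 and 2 bound the exact stable regret of player $i$ by $\tilde O(\lambda^{e_i}d\sqrt T)$ for fixed $N$. No minimum preference gap is needed, though this implementation enumerates the matchings.

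## 7 Conclusions and Discussions

An unknown trade-off costs nothing in the power of $T$. It costs exactly $\lambda^{e_i}$ on objective $i$, up to logarithms and factors depending on $m$. For linear rewards, the lower bound matches in $\lambda$ and $T$ but does not settle the dependence on $d$. We do not claim that the power of $\lambda$ in Theorem 4 is optimal. Theorem 2 relies on cancellation in expectation, so it does not bound the sum of the positive parts of the gaps. The proof of Theorem 1 does bound that sum.

## A Proof of Theorem 1

Call round $t$ *good* if it is valid and $\lambda_t\le\Lambda$. This is determined before $a_t$ is drawn. Every other round has regret at most $1$, and the expected number of such rounds is at most $M(\Lambda)+1$.

Fix a good round. Let $a=a^*_t$, and let $b$ be the action played. By Lemma 1, $a$ is viable and $\hat\lambda_a\le\Lambda$. The choice of $b$ gives

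$$\hat\lambda_b^h\,u_a\le\Lambda^hu_b. \tag{5}$$

Since $u_a,u_b\ge1$, both $\hat\lambda_b^hu_a$ and $\hat\lambda_b^hu_b$ are at most $\Lambda^hu_b^2$. Hence $\hat\lambda_b^h\,\eta(a,b)\le4\Lambda^hu_b^2$. By Lemma 2(a) and $\lfloor i/2\rfloor\le h$,

$$\Delta^i(b)\le\varepsilon U^i(a,b)\le\varepsilon m\Lambda^{\lfloor(i-1)/2\rfloor}\hat\lambda_b^h\,\eta(a,b)\le4m\Lambda^{f_i}\varepsilon u_b^2.$$

By Lemma 3, the good rounds contribute at most $12m\Lambda^{f_i}\sqrt{TS}$. Jensen's inequality completes the proof. ∎

**Lemma 1.** In a valid round, $a^*_t$ is viable and its candidate is at most $\lambda_t$.

*Proof.* We have $\varepsilon U^j(a_t^*,b)\ge\Delta^j(b)$ for all $j$, and $\Delta^1(b)\ge0$. So (1) implies (3) with $\lambda=\lambda_t$. ∎

**Lemma 2** (Alternation). Let $a$ and $b$ be viable. Write $\eta=\eta(a,b)$ and $\Pi=\hat\lambda_a\hat\lambda_b$.

(a) For every $i\in[m]$,
$$U^i(a,b)\le m\,\hat\lambda_a^{\lfloor(i-1)/2\rfloor}\hat\lambda_b^{\lfloor i/2\rfloor}\eta.$$

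(b) For $1\le r\le r'\le h$,
$$U^{2r'}(a,b)\le\Pi^{r'-r}Z^{2r}(a,b)+m\,\Pi^{r'-1}\eta.$$

*Proof.* Let $P_i=\max\{\eta,U^1(a,b),\dots,U^i(a,b)\}$, and define $P'_i$ in the same way with $a$ and $b$ exchanged. By (2) and (3), $P_1=P'_1=\eta$. For $i\ge2$,

$$U^i(a,b)=\eta-U^i(b,a)\le\eta+\hat\lambda_bP'_{i-1}.$$

Both sequences are nondecreasing, so

$$P_i\le\eta+\hat\lambda_bP'_{i-1},\qquad P'_i\le\eta+\hat\lambda_aP_{i-1}. \tag{6}$$

Joint induction gives $P_i\le i\,\hat\lambda_a^{\lfloor(i-1)/2\rfloor}\hat\lambda_b^{\lfloor i/2\rfloor}\eta$, together with the symmetric bound on $P'_i$. This proves (a).

For (b), identity (2) gives $U^{2r}(a,b)\le\eta+Z^{2r}(a,b)$. Hence

$$P_{2r}\le Z^{2r}(a,b)+P_{2r-1}\le Z^{2r}(a,b)+(2r-1)\Pi^{r-1}\eta.$$

Two applications of (6) give $P_{i+2}\le\Pi(P_i+2\eta)$. By induction on $r'$,

$$P_{2r'}\le\Pi^{r'-r}Z^{2r}(a,b)+(2r'-1)\Pi^{r'-1}\eta.\qquad∎$$

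**Lemma 3.** On every sample path, $\sum_{t\le T}\varepsilon_tu_{a_t}^2\le3\sqrt{TS}$.

*Proof.* Write $w_t=w_t(a_t)$ and $W_t=\sum_{s\le t}w_s^2$. Each term is at most $\varepsilon_t+w_t^2/\varepsilon_t$. Since $\varepsilon_t\le\sqrt{S/T}$, the first parts sum to at most $\sqrt{TS}$. Since $w_t\le1$, we have $T\varepsilon_t^2\ge W_t$. Therefore $w_t^2/\varepsilon_t\le2\sqrt T(\sqrt{W_t}-\sqrt{W_{t-1}})$, and the second parts sum to at most $2\sqrt{TS}$. ∎

## B Proof of Theorem 2

Fix a good round, and let $c$, $b$ and $q$ be as in Algorithm 2. Put $a=a_t^*$ and $\alpha=\hat\lambda_a$, so that $\alpha\le\Lambda$. Define

$$
\delta^i(x)=\frac{\Delta^i(x)}{\varepsilon},\qquad
\bar\delta^i=(1-q)\delta^i(c)+q\delta^i(b),\qquad
s=(1-q)u_c^2+qu_b^2,\qquad J=\frac{\eta_b^2}{\omega_b}.
$$

Note that $s\ge1$ and $\delta^i(x)\le U^i(a,x)$. We prove that

$$\bar\delta^i\le512\,m^4\alpha^{e_i}s. \tag{7}$$

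Here $\varepsilon\bar\delta^i$ is the conditional expected regret of the round, and $\varepsilon s$ is the conditional expectation of $\varepsilon u_{a_t}^2$. So (7) and Lemma 3 imply the theorem, as in Appendix A. We use the estimates of Lemma 4 below.

**The last objective.** Validity and the choice of $c$ give

$$\delta^m(c)\le\alpha^{2g}-\kappa^{2g}+2u_c.$$

Moreover, $\delta^m(b)-\delta^m(c)\le U^m(c,b)\le\kappa^{2g}Y_b$, and $qY_b\le1$. Since $u_c\le u_c^2\le2s$, we obtain

$$\bar\delta^m\le\alpha^{2g}+2u_c\le5\alpha^{2g}s.$$

This proves (7), because $e_m=2g$.

**Odd objectives.** Let $i=2r+1$ with $0\le r\le g$. By Lemmas 2(a) and 4(d), both $\delta^i(c)$ and $q\delta^i(b)$ are at most $m\alpha^r\kappa^g\eta_a$. By Lemma 4(b,c),

$$\bar\delta^i\le4m^2\alpha^{r+h}J\le64m^2\alpha^{e_i}s.$$

**The remaining even objectives.** Let $i=2r$ with $1\le r\le g$, so that $e_i=g+r-1$. If $b$ leads, then $\delta^i(b)\le\delta^i(c)$, and hence $\bar\delta^i\le\delta^i(c)$. We distinguish two cases.

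*Case I: $Y_a\le2mX_a$.* Then $J\ge\eta_a^2/\omega_a\ge\eta_a^2/(3mX_a)$, that is,

$$\Theta_a\eta_a\le3m\alpha^gJ. \tag{8}$$

We claim that $\delta^i(c)\le m\alpha^{r-1}\Theta_a\eta_a$. Since $L\le\kappa$, we always have $\Theta_a\ge\kappa^{g-1}$.

- If $r<g$ or $a$ leads, then $\kappa^r\le\Theta_a$, and Lemma 2(a) gives the claim.
- Otherwise $r=g$, and $Z^{2r_0}(a,c)=0$ for some $r_0\le g$. Lemma 2(b) gives $\delta^i(c)\le m(\alpha\kappa)^{g-1}\eta_a$, which implies the claim.

If $b$ does not lead, then $\Theta_b\le\Theta_a$. Lemmas 2(a) and 4(d) then give $q\delta^i(b)\le m\alpha^{r-1}\Theta_a\eta_a$. Whether or not $b$ leads, (8) and Lemma 4(b) yield

$$\bar\delta^i\le2m\alpha^{r-1}\Theta_a\eta_a\le96m^2\alpha^{e_i}s.$$

*Case II: $Y_a>2mX_a$.* Since $\Theta_a\le\kappa^g$, we have $(\alpha\kappa)^g\eta_a\le\kappa^{2g}X_a$. Apply Lemma 2(b) to the pair $(c,a)$ with $r'=h$:

$$\kappa^{2g}Y_a=U^m(c,a)\le(\alpha\kappa)^{h-r}Z^i(c,a)+\tfrac12\kappa^{2g}Y_a.$$

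Since $\omega_a\le2Y_a$, it follows that

$$Z^i(c,a)\ge\sigma:=\tfrac14\kappa^{g+r-1}\alpha^{r-h}\omega_a>0.$$

Thus $\delta^i(c)\le-\sigma$. If $b$ leads, we are done.

Suppose that $b$ does not lead. Then $\Theta_b=\kappa^g/L$. Using $\hat\lambda_b\ge L$ and Lemma 4(d),

$$q\hat\lambda_b^r\eta_b\le L^{r-g}\Theta_b=\frac{\kappa^g}{L^{h-r}}=\kappa^{gr/h}\Big(\frac{\kappa^g}{L^h}\Big)^{1-r/h}.$$

Lemma 4(b,c) gives $\kappa^g/L^h\le8m\sqrt s$, and $8m\sqrt s\ge1$. Also $gr/h\le(g+r-1)/2$, because

$$h(g+r-1)-2gr=(g-1)(h-r)\ge0.$$

Therefore $q\hat\lambda_b^r\eta_b\le8m\,\kappa^{(g+r-1)/2}\sqrt s$.

By the choice of $b$, we have $\eta_a^2/\omega_a\le\eta_b^2/\omega_b\le\eta_b^2$. Hence $\eta(a,b)\le\eta_a+\eta_b\le2\sqrt{\omega_a}\,\eta_b$. Lemma 2(a) and the AM–GM inequality now give

$$
q\delta^i(b)\le16m^2\alpha^{r-1}\kappa^{(g+r-1)/2}\sqrt{\omega_as}
=32m^2\sqrt{\sigma\alpha^{e_i}s}
\le\frac\sigma2+512m^4\alpha^{e_i}s.
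$$

Since $q\le1/2$, we have $(1-q)\delta^i(c)\le-\sigma/2$. Adding the two bounds proves (7). ∎

**Lemma 4.** In Algorithm 2, the following hold for every viable $x$.

(a) $\omega_x\ge1$.

(b) $J\le16s$.

(c) $\kappa^g\eta_x\le2m\hat\lambda_x^hJ$ and $\kappa^g\le2mL^h\sqrt J$.

(d) $q\hat\lambda_b^g\eta_b\le\Theta_b$ and $q\hat\lambda_b^g\,\eta(x,b)\le\Theta_b\eta_x$.

*Proof.* (a) Since $\eta_x\ge4$ and $\Theta_x\le\kappa^g$, we have $X_x\ge(\hat\lambda_x/\kappa)^g$. This settles the case $\hat\lambda_x\ge\kappa$. Otherwise, the choice of $c$ gives $U^m(c,x)\ge\kappa^{2g}-\hat\lambda_x^{2g}$. Then $Y_x\ge1-(\hat\lambda_x/\kappa)^{2g}\ge1-X_x$.

(b) By (a), $q\le1/2$. Hence $s\ge q(u_b^2+u_c^2)\ge q\eta_b^2/8=J/16$.

(c) Since $L\le\hat\lambda_x$, we have $X_x\le\hat\lambda_x^h\eta_x/\kappa^g$. Lemma 2(a) gives $Y_x\le m\hat\lambda_x^h\eta_x/\kappa^g$. Therefore

$$\kappa^g\le2m\hat\lambda_x^h\,\eta_x/\omega_x.$$

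Multiplying by $\eta_x$ and using $\eta_x^2/\omega_x\le J$ gives the first claim. For the second, take $x$ with $\hat\lambda_x=L$ and use $\eta_x/\omega_x\le\eta_x/\sqrt{\omega_x}\le\sqrt J$.

(d) The first claim is $qX_b\le1$. The second follows from $\eta(x,b)\le\eta_x+\eta_b\le\eta_x\eta_b$. ∎

## C Proof of Theorem 3

**The instances.** Let $n_j$ be the number of $l\in\{2,\dots,j\}$ with $l-i$ odd. Then $n_i=\lfloor(i-1)/2\rfloor$, $Q=\lambda^{n_m}$ and $e_i=n_i+n_m$. Put $\tau=Q(K-1)/(16B)$, and define

$$v^1=-\tau,\qquad v^j=(-1)^{j-i}\lambda^{n_j}\tau\quad(j\ge2).$$

In instance $\nu_1$, arm $1$ has mean $(\frac12,\dots,\frac12)$, and every other arm has this mean plus $v$. For $a\ge2$, instance $\nu_a$ raises the first coordinate of arm $a$ by $2\tau$. By (4), $Q\tau\le1/2$, so all means lie in $[0,1]^m$.

In $\nu_1$, arm $1$ is optimal and every other arm has gap vector $-v$. Each negative entry of $-v$ directly follows a positive entry of the same magnitude. So the trade-off is $1$. The last positive entry of $-v$ equals $Q\tau$; call its index $j_0$.

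In $\nu_a$, arm $a$ is optimal. Arm $1$ has gap vector $(\tau,v^2,\dots,v^m)$, and all remaining arms have gap vector $(2\tau,0,\dots,0)$. Each negative entry directly follows a positive entry and has $\lambda$ times its magnitude. So the trade-off is at most $\lambda$. On objective $i$, all gaps are nonnegative and arm $1$ has gap $\lambda^{n_i}\tau$.

**Change of measure.** Let $N_a$ count the plays of arm $a$. The guarantee on objective $j_0$ in $\nu_1$, together with (4), gives

$$\mathbb E_{\nu_1}[T-N_1]\le\frac{B}{Q\tau}=\frac{16B^2}{Q^2(K-1)}\le\frac T9.$$

By Markov's inequality, $\mathbb P_{\nu_1}(N_1\ge T/2)\ge3/4$.

Choose $a\ge2$ with $\mathbb E_{\nu_1}N_a\le B/(Q\tau(K-1))$. By the divergence decomposition (Lattimore & Szepesvári, 2020, Lemma 15.1),

$$\mathrm{KL}(\mathbb P_{\nu_1},\mathbb P_{\nu_a})=2\tau^2\,\mathbb E_{\nu_1}N_a\le\tfrac18.$$

Pinsker's inequality gives $\mathbb P_{\nu_a}(N_1\ge T/2)\ge1/2$. Hence, on $\nu_a$,

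$$R^i(T)\ge\frac{\lambda^{n_i}\tau T}{4}=\frac{\lambda^{e_i}(K-1)T}{64B}.\qquad∎$$

## D Proof of Theorem 4

**The intervals.** Assume $T\ge64$, and put $\ell=\ln(4mT^{d+2})$. Consider the dyadic partitions of $[0,1]^d$ with side $r\in[1/T,1]$. They contain at most $2T^d$ cubes in total.

A cube of side $r$ containing $n\ge1$ past plays has *radius* $r+\sqrt{2\ell/n}$. Let $w_t(x)$ be the smallest radius of a cube containing $x$, capped at $1$. Let $\hat\mu_t(x)$ be the average reward in that cube, clipped to $[0,1]^m$. In round $1$, use width $1$ and estimate $0$.

The Lipschitz property, the subgaussian martingale bound, and a union bound over cubes, objectives and $n\le T$ give Assumption 1. The estimates and widths take finitely many values in each round. So Algorithm 1 is well defined, and Appendix A applies unchanged.

**Bounding $S$.** Suppose that all rounds are valid, and put $\bar\varepsilon=\sqrt{S/T}$. Then $\varepsilon_t\le\bar\varepsilon$ and $T^{-1/2}\le\bar\varepsilon\le\sqrt2$. Write $w_t=w_t(a_t)$. Since $U^1(a^*,a_t)\le\eta(a^*,a_t)$, inequality (5) gives

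$$\Delta^1(a_t)\le4\lambda^h\max\{w_t,\bar\varepsilon\}.$$

Rounds with $w_t\le\bar\varepsilon/2$ contribute at most $S/4$ to $S$. Every other round has $w_t\in(2r,4r]$ for a dyadic $r$ with $1/T\le\bar\varepsilon/8<r<1$. In such a round, $\Delta^1(a_t)\le Ar$, where $A=32\lambda^h$.

The set $\{\Delta^1\le Ar\}$ meets at most $c_03^dA^{d-z}r^{-z}$ dyadic cubes of side $r$. If $Ar\le1$, this follows from the covering assumption. Otherwise, it follows from $r^{-d}\le A^{d-z}r^{-z}$.

Each such cube receives at most $1+2\ell/r^2\le3\ell/r^2$ plays with $w_t>2r$. It therefore contributes at most $48\ell$ to $S$ at this scale. Summing over the $O(\log T)$ scales gives

$$T\bar\varepsilon^2=S=\tilde O\big(\lambda^{h(d-z)}\bar\varepsilon^{-z}\big),\qquad\text{so}\qquad\bar\varepsilon=\tilde O\big((\lambda^{h(d-z)}/T)^{1/(z+2)}\big).$$

By Appendix A, the regret on this event is at most $12m\lambda^{f_i}T\bar\varepsilon$. The complementary event contributes at most $1$ in expectation. ∎

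## E Technical Lemmas

In both lemmas, estimates are clipped to $[0,1]$, so a width of $1$ is always valid.

**Lemma 5** (Finitely many arms). Use empirical means. Give an arm played $n$ times the width $\min\{1,\sqrt{2\ell/n}\}$, where $\ell=\ln(2mKT^2)$, and give an unplayed arm the width $1$. Then Assumption 1 holds, and $S\le1+K+2K\ell(1+\ln T)$.

*Proof.* Each of the $mKT$ triples of objective, arm and sample size fails with probability at most $2e^{-\ell}$. The bound on $S$ is a harmonic sum. ∎

**Lemma 6** (Linear rewards; Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). Let the actions be vectors in $\mathbb R^d$ of norm at most $1$, and let $\mu_t^i(a)=\langle\theta^i,a\rangle$ with $\|\theta^i\|\le\sqrt d$. Use ridge estimates with Gram matrix $V_t=I+\sum_{s<t}a_sa_s^\top$, and the widths

$$w_t(a)=\min\{1,\beta\|a\|_{V_t^{-1}}\},\qquad\beta=\sqrt d+\sqrt{d\ln(1+T)+2\ln(mT)}.$$

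Then Assumption 1 holds, even for adaptively chosen action sets, and $S\le1+2\beta^2d\ln(1+T)$.
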